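# Generalizability of Arbitrarily Deep Networks Minimizing Empirical Risk: A Tight Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2025) proved that ReLU networks with weights in $[-1,1]$ generalize when they minimize the empirical risk. For deep networks their sample size is exponential, and they asked for a bound polynomial in the size of a network expressing the distribution. We answer this question. If the distribution is expressed with width $W_0$, depth $D_0$ and confidence $c$, then every minimizer of width $W\ge W_0$ and arbitrarily large depth has error $O((nW\Lambda+W^4\Lambda^3)/N)$. Here $n$ is the input dimension, $N$ is the sample size, and $\Lambda=D_0\ln(2W_0)+\ln(2nW/c)$. The term $W^4\Lambda^3/N$ is optimal up to a power of $\ln N$, and no polynomial bound holds uniformly in the width. The proof rests on a compression theorem: at any depth, all but $O(W^3\Lambda^2)$ neurons can be made linear. As a consequence, minimizing cross-entropy over sufficiently deep networks of width five learns every Boolean circuit from polynomially many samples.

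## 1 Introduction

A central aim of deep learning theory is a sample size that depends on the difficulty of the task, even when the trained network is much larger than the task requires. For ReLU networks of width $W$ and depth $D$ that fit $N$ samples in dimension $n$, the VC-dimension gives the error bound (Bartlett et al., 2019)

$$\widetilde O\big((nW+W^2D)D/N\big).\tag{1}$$

This bound becomes vacuous as the network grows.

Yu et al. (2025) instead studied the networks that minimize the cross-entropy risk subject to weights in $[-1,1]$. For two layers, they obtained a sample size polynomial in the width needed to express the distribution. For deep networks, their Theorem K.1 needs about $K^{2n}$ samples, where $K=2^{D_0+2}W_0^{D_0-1}n/c$. They posed a polynomial bound as an open problem.

The difficulty is that a minimizer is only guaranteed a normalized margin of about $\gamma=c/W_0^{D_0-1}$. Norm-based bounds are polynomial in $1/\gamma$, hence exponential in $D_0$. Parameter counting is logarithmic in $1/\gamma$, but grows with $D$. We prove a bound that is both polylogarithmic in $1/\gamma$ and independent of $D$.

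**Theorem 1.1** (Informal, Theorem 4.1). *Suppose that a network of width $W_0$ and depth $D_0$ expresses the distribution with confidence $c$. Let $\Lambda=D_0\ln(2W_0)+\ln(2nW/c)$. For every $W\ge W_0$ and every depth at least slightly larger than $D_0$, all minimizers have error $O((nW\Lambda+W^4\Lambda^3)/N)$ with high probability.*

Neither exponent in $W^4\Lambda^3$ can be lowered.

**Theorem 1.2** (Informal, Theorem 5.1). *For a superpolynomial range of $W$ and $N$, there is such a distribution in the plane on which every minimizer of sufficiently large depth has error $\Omega(W^4\Lambda^3/(N\ln^5N))$.*

These results bear on two phenomena.

**Occam's razor.** (Section 6.1) A narrow, very deep minimizer adapts to the circuit size of the target. No penalty on size is needed, and the target network may be much wider than the trained one.

**Depth versus width.** (Section 6.2) Unlimited extra depth costs a polynomial factor in the sample size. Unlimited extra width can cost a superpolynomial factor.

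## 2 Related Work

**Generalization bound.** Bounds in terms of weight norms include those of Bartlett et al. (2017), Golowich et al. (2018), Barron and Klusowski (2019), Sellke (2023), and Nakhleh and Nowak (2026). Their sample sizes are polynomial in the inverse normalized margin. Ou and Bölcskei (2024) determined covering numbers of unnormalized networks with bounded weights, which grow with the depth.

The closest idea to ours is that of Golowich et al. (2018): a deep network with nonnegligible normalized output has a layer of nearly rank one. We use the entrywise constraint to obtain a discrete property of almost all layers, namely positivity up to sign changes. The contraction of positive matrices is classical (Birkhoff, 1957).

**Occam's razor in deep learning.** Short consistent hypotheses generalize (Blumer et al., 1987). Buzaglo et al. (2024) and Harel et al. (2024) obtained such guarantees for random or minimum-size interpolating networks with discrete weights. Jacot (2025) related a weighted norm on residual networks to circuit size, and Musat (2026) related weight norm to Kolmogorov complexity. Our weights are real, and the only regularization is the constraint $[-1,1]$.

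**Expressive ability.** Our constructions use bit extraction (Bartlett et al., 1998; Telgarsky, 2016) and the storage of a list of inputs in one integer (Vardi et al., 2022). They also use the stack encoding of Siegelmann and Sontag (1995). Near-linear evaluation of circuits without random access goes back to Pippenger (1977).

## 3 Notation

The symbols $O,\Omega,\Theta$ hide absolute constants. We write $\sigma(z)=\max\{z,0\}$ and $\chi(z)=\sigma(z)-\sigma(z-1)$. The largest absolute entry of a matrix $A$ is $|A|_{\max}$. For $v\in\mathbb R^W$, let $\langle v\rangle=\frac1W\sum_i v_i$ and $\|v\|=\frac1W\sum_i|v_i|$.

### 3.1 Neural network

A network of width $W$ and depth $D\ge2$ consists of $D$ affine maps separated by layers of $W$ ReLU neurons. Let $\mathbf H_{W,D}(n)$ be the set of functions on $[0,1]^n$ computed by such networks with all matrix entries in $[-1,1]$. Biases are unrestricted, as in the deep model of Yu et al. (2025, Appendix K).

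For $F\in\mathbf H_{W,D}(n)$, put $\bar F=F/W^{D-1}$. These normalized functions form the class $\mathbf N_{W,D}(n)$, and $\mathbf N_W(n)=\bigcup_D\mathbf N_{W,D}(n)$. By homogeneity, $f\in\mathbf N_{W,D}(n)$ exactly when

$$h_0=x,\qquad h_l=\sigma(A_lh_{l-1}+b_l),\qquad f=A_Dh_{D-1}+b_D,\tag{2}$$

with $|A_1|_{\max}\le1$ and $|A_l|_{\max}\le1/W$ for $l\ge2$. We use four elementary facts.

- **(F1)** The output and every preactivation in (2) are $1$-Lipschitz for the $\ell_1$ norm of $x$.
- **(F2)** A neuron can be made *linear*, that is, given the identity activation, by adding a large bias and subtracting it in the next layer. Appending $W$ linear copies of the output shows that $\mathbf N_{W,D}(n)\subset\mathbf N_{W,D+1}(n)$.
- **(F3)** After all values at $x=0$ are subtracted, a neuron has no bias and has activation $\psi_\beta(z)=\sigma(z+\beta)-\sigma(\beta)$. Since $|z|\le n$, we may take $|\beta|\le n$. The choice $\beta=n$ gives a linear neuron.
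- **(F4)** Let a network $G$ of depth $D_0$ have hidden widths $w_l\le W$ and matrices with entries bounded by $B_l$. Dividing each matrix by $B_l$ and taking $\lfloor W/w_l\rfloor$ copies of each neuron gives
$$\Big(\prod_lB_l^{-1}\prod_l\frac{\lfloor W/w_l\rfloor}{W}\Big)G\in\mathbf N_{W,D_0}(n),\qquad \frac{\lfloor W/w_l\rfloor}{W}\ge\max\Big\{\frac1W,\frac1{2w_l}\Big\}.$$

### 3.2 Data distribution

Let $\mathcal D$ be a distribution on $[0,1]^n\times\{-1,1\}$. The accuracy of $F$ is $A_{\mathcal D}(F)=\mathbb P(yF(x)>0)$.

**Definition 3.1** (Yu et al., 2025). $\mathcal D$ is *expressed* by $\mathbf H_{W_0,D_0}(n)$ with confidence $c\in(0,1]$ if some $G\in\mathbf H_{W_0,D_0}(n)$ satisfies $yG(x)\ge c$ almost surely.

In this situation we always write $\lambda=D_0\ln(2W_0)+\ln(1/c)$.

### 3.3 Minimum Empirical Risk

The empirical risk of $F$ on a dataset $\mathcal D_{tr}$ of size $N$ is $\sum_{(x,y)\in\mathcal D_{tr}}\ln(1+e^{-yF(x)})$. For $q\ge1$, let $\mathbf M^q_{W,D}(\mathcal D_{tr})$ consist of the $F\in\mathbf H_{W,D}(n)$ whose risk is at most $q$ times the infimum over this class.

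Exact minimizers exist whenever both labels occur. Indeed, (F3) parametrizes $F-F(0)$ by a compact set, and the risk tends to infinity with $|F(0)|$.

We say that $f$ has *margin* $\gamma$ if $yf(x)\ge\gamma$ on $\mathcal D_{tr}$.

**Proposition 3.2.** *If some $f\in\mathbf N_{W,D}(n)$ has margin $\gamma$ and $\gamma W^{D-1}\ge2\ln(2qN)$, then $\bar F$ has margin $\gamma/2$ for every $F\in\mathbf M^q_{W,D}(\mathcal D_{tr})$.*

*Proof.* Let $m=\gamma W^{D-1}$. The risk of $F$ is at most $u=qNe^{-m}\le1$. Each sample therefore satisfies $e^{-yF(x)}\le e^u-1\le2u$. Hence $yF(x)\ge m-\ln(2qN)\ge m/2$. ∎

## 4 Generalization at Every Depth Based on Expressive Ability

Section 4.1 gives the main bound, and Section 4.2 gives the compression theorem behind it. Section 4.3 compares it with earlier bounds.

### 4.1 A Polynomial Lower Bound for Accuracy

**Theorem 4.1.** *Let $\mathcal D$ be expressed by $\mathbf H_{W_0,D_0}(n)$ with confidence $c$. Let $W\ge\max\{W_0,2\}$ and $\Lambda=\lambda+\ln(2nW)$. With probability at least $1-\delta$ over $\mathcal D_{tr}\sim\mathcal D^N$,*

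$$A_{\mathcal D}(F)\ge1-O\Big(\frac{nW\Lambda+W^4\Lambda^3+\ln(1/\delta)}N\Big)$$

*holds simultaneously for all $q\ge1$, all $D\ge D_0+\log_W(2\ln(2qN)/c)$, and all $F\in\mathbf M^q_{W,D}(\mathcal D_{tr})$.*

The proof is given in Appendix B.

**Proof Idea.** A layer of (2) preserves the size of a signal only if its weights are extreme and their signs agree with the signal. One weight of the wrong sign already loses a fraction $\Omega(1/W^2)$. So a network with margin $e^{-\lambda}$ consists of $O(W^2\Lambda)$ exceptional layers, separated by runs of positive layers.

After $O(\Lambda)$ layers of a run, the data lie near an increasing curve. Each neuron switches at most once along this curve. Where $\Omega(W\Lambda)$ neurons are inactive, the output is essentially constant. Hence only $O(W\Lambda)$ neurons matter in each run, however long it is.

**Corollary 4.2.** *If $W$ is polynomial in $W_0$, then $\mathrm{poly}(n,W_0,D_0,\ln(1/c),\ln(1/\delta))/\epsilon$ samples give accuracy $1-\epsilon$ at every depth allowed in Theorem 4.1.*

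The factor $q$ enters only the depth condition, through a double logarithm. Thus very coarse minimization is enough.

### 4.2 Compression of Arbitrarily Deep Networks

**Definition 4.3.** A *banded circuit* is a sequence of gates $v_i=\psi_{\beta_i}(\sum_ja_{ij}u_j)$ with $\sum_j|a_{ij}|\le1$ and $|\beta_i|\le n$. For $i\le W$, the inputs $u_j$ are the numbers $nx_j$. For $i>W$, they are among the preceding $4W$ gates. The last gate is the output.

**Theorem 4.4.** *Let $W\ge2$, $\gamma\in(0,1]$ and $\Lambda=\ln(2nW/\gamma)$. For every $f\in\mathbf N_W(n)$, there is a banded circuit $g$ with $O(W^3\Lambda^2)$ gates and $O(\Lambda)$-bit coefficients such that*

$$\sup_{x\in[0,1]^n}|f(x)-f(0)-g(x)|\le\gamma.$$

*In particular, $\{f-f(0):f\in\mathbf N_W(n)\}$ has a uniform $\gamma$-cover of size $\exp(O(nW\Lambda+W^4\Lambda^3))$.*

The proof is given in Appendix A. The next statement is derived from it in Appendix B.

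**Corollary 4.5.** *Fix $W,\gamma,\Lambda$ as in Theorem 4.4 and any distribution $\mathcal D$. With probability at least $1-\delta$, every $f\in\mathbf N_W(n)$ with margin $\gamma$ satisfies*

$$\mathbb P(yf(x)<\gamma/2)=O\big((nW\Lambda+W^4\Lambda^3+\ln(1/\delta))/N\big).$$

**Remark 4.6.** The entrywise constraint is essential. If only the $\ell_1$ norms of the rows are bounded by one, width two allows the layer $t\mapsto(1-1/m)t+\sigma(t-b)/m$. As $m$ grows, compositions of $m$ such layers approximate, up to a constant, every convex function on $[0,1]$ with slopes in $[1/e,1]$. That class has metric entropy of order $\gamma^{-1/2}$ (Bronshtein, 1976).

### 4.3 Comparison with Earlier Bounds

The table lists sample sizes for a fixed error. Logarithmic factors are omitted in the first three rows.

| Bound | Sample size | Independent of $D$ | Polynomial in $D_0$ |
|---|---|---|---|
| VC-dimension (1) | $(nW+W^2D)D$ | no | yes |
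| Norm-based bounds | $(W_0^{D_0-1}/c)^2$ or more | in some versions | no |
| Yu et al. (2025) | $(2^{D_0+2}W_0^{D_0-1}n/c)^{2n}$ | yes | no |
| Theorem 4.1 | $nW\Lambda+W^4\Lambda^3$ | yes | yes |

The two middle rows can be independent of $W$, while ours is not. The next section shows that a polynomial bound must depend on $W$.

## 5 A Matching Lower Bound for Sample Complexity

### 5.1 Upper Bound for the Accuracy of Every Minimizer

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $W_0,D_0\ge2$, $c\in(0,1]$, $W\ge C$ and*

$$CW^4\lambda^3\le N\le e^{\sqrt\lambda/C}.$$

*Then there is a distribution $\mathcal D$, expressed by $\mathbf H_{W_0,D_0}(2)$ with confidence $c$, such that the following holds with probability at least $0.9$. For every $D\ge CW^2\lambda^2$, the set $\mathbf M^1_{W,D}(\mathcal D_{tr})$ is nonempty, and each of its elements satisfies*

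$$A_{\mathcal D}(F)\le1-\Omega\Big(\frac{W^4\lambda^3}{N\ln^5N}\Big).$$

The proof is given in Appendix C. As usual in worst-case bounds, the distribution depends on $N$. In this range $\Lambda=\Theta(\lambda)$, so for $W\ge W_0$ the theorem matches Theorem 4.1 up to $\ln^5N$.

**Corollary 5.2.** *No sample size polynomial in $n,W_0,D_0,1/c,1/\epsilon$ guarantees accuracy $1-\epsilon$ for the minimizers of all sufficiently wide and deep networks.*

*Proof.* Take $n=W_0=2$ and $c=1$, and let $D_0$ be large. Choose the largest $N$, and then the largest $W$, allowed in Theorem 5.1. Both are $e^{\Theta(\sqrt{D_0})}$, and the error is $\Omega(D_0^{-5/2})$. ∎

Here "sufficiently wide" means above a threshold polynomial in the same parameters, as in Yu et al. (2025).

### 5.2 Extra Depth Makes Memorization Cheap

Theorem 5.1 holds because memorizing the negative samples gives a much larger margin than the true rule does. The required memorization is the following.

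**Proposition 5.3.** *Let $W$ exceed an absolute constant, and let $P,\ell$ be positive integers with $WP\le2^\ell$. Put $U=2^{3\ell}$. There are a set $E$ with $|E|=\Theta(W^4P^2)$ and points $t(e,\phi)\in[0,1]$, for $e\in E$ and $\phi\in[U-1]$, with the following property.*

*For any sets $S_e\subset[U-1]$ of size at most $P\ell$, some $f\in\mathbf N_W(1)$ of depth $O(W^2P^2\ell^2)$ satisfies*

$$f(t(e,\phi))\le-\gamma_1\ \text{ if }\phi\in S_e,\qquad f(t(e,\phi))\ge\gamma_1\ \text{ otherwise},$$

*where $\gamma_1=2^{-O(P\ell^2)}$.*

**Proof Idea.** We place $\Theta(W^2P)$ lookup tables in series. Each serves one cluster of inputs and passes the others with almost no loss of signal. Each table has $\Theta(W^2P)$ entries, and each entry is an integer encoding one set $S_e$. The details are in Appendix C.

## 6 Interpretability of Some Phenomena in Deep Networks

### 6.1 Why Does Risk Minimization Act as Occam's Razor?

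Theorem 4.1 assumes $W\ge W_0$. With enough depth, the width can be chosen without any knowledge of the target. Boolean circuits below have fan-in two.

**Theorem 6.1.** *Assume one of the following.*

1. *$W\ge5$, the inputs lie in $\{0,1\}^n$, and the label is computed by a Boolean circuit of size at most $s$, where $s\ge\max\{n,2\}$.*
2. *$W\ge n+4$, and $\mathcal D$ is expressed by $\mathbf H_{W_0,D_0}(n)$ with confidence $c$ for arbitrary $W_0,D_0$. In this case put $s=(n+W_0D_0)W_0(\lambda+\ln n)^2$.*

*There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $q\ge1$ and $D\ge Cs\ln(sqN)$, every $F\in\mathbf M^q_{W,D}(\mathcal D_{tr})$ satisfies*

$$A_{\mathcal D}(F)\ge1-O\Big(\frac{W^4s^3\ln^3(sWN)+\ln(1/\delta)}N\Big).$$

The proof is given in Appendix D. A small circuit gives a margin $e^{-\widetilde O(s)}$, and the minimizer must match it. Theorem 4.4 then turns that margin back into a short description. So a minimizer is close to a small circuit, however many parameters it has.

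### 6.2 The Cost of Over-parameterization

Fix $n=2$, $c=1$ and a sufficiently large constant width $W=W_0$. At the smallest depth allowed in Theorem 4.1, minimizers fit the data, and (1) gives error $\widetilde O(D_0^2/N)$. At every depth beyond $O(D_0^2)$, the worst-case error is $\widetilde\Theta(D_0^3/N)$ in the range of Theorem 5.1.

Extra depth therefore raises the exponent to three, and further depth does no more harm. For extra width, Corollary 5.2 rules out any such polynomial ceiling.

## 7 Conclusion

Minimizers of the empirical risk with weights in $[-1,1]$ generalize at arbitrarily large depth, from a sample size polynomial in their width and in the cost of expressing the distribution. We determined the exponents of the main term and showed that the width cannot be removed from the bound.

**Limitation and future work.** The results concern exact or approximate minimizers and give no efficient way to find them. Theorem 4.4 also covers bounded biases, but the margin guarantees for minimizers use unrestricted ones. The two classes in Theorem 5.1 are exponentially close, and the sharp rate for well-separated classes remains open.

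## Appendix A. Proof of Theorem 4.4

### A.1 Preparatory results

Distances in $\mathbb R^W$ are measured by $\|\cdot\|$. If $|A|_{\max}\le1/W$, then

$$\|Av\|_\infty\le\|v\|.\tag{3}$$

So every layer after the first is nonexpansive, even if some neurons are made linear. Each set $h_l([0,1]^n)$ with $l\ge1$ has diameter at most $n$.

*Flipping* a neuron negates its incoming weights, bias and outgoing weights, and replaces $\max\{z,0\}$ by $\min\{z,0\}$. This does not change $f$, and both activations are nondecreasing. A layer is *positive* if all its matrix entries lie in $[1/(2W),1/W]$.

**Lemma A.1.** *If $|f(x)-f(0)|>\gamma$ for some $x$, then neurons can be flipped so that at most $4W^2\ln(n/\gamma)$ of the layers $3,\dots,D-1$ are not positive.*

*Proof.* Flip each neuron whose preactivation is smaller at $x$ than at $0$. Then $d_l=h_l(x)-h_l(0)$ satisfies $0\le d_l\le A_ld_{l-1}$ coordinatewise. Put $\mu_l=\langle d_l\rangle$. By (3),

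$$n\ge\mu_1\ge\dots\ge\mu_{D-1}>\gamma.$$

For $l\ge3$, (3) also bounds every entry of $d_{l-1}$ by $\mu_{l-2}$. If layer $l$ is not positive, it follows that

$$\mu_l\le\frac{\mu_{l-2}}W\sum_{i,j}\sigma\big((A_l)_{ij}\big)\le\Big(1-\frac1{2W^2}\Big)\mu_{l-2}.$$

This can happen at most $2W^2\ln(n/\gamma)$ times for each parity of $l$. ∎

**Lemma A.2.** *Let $T$ be a composition of any number of positive layers, with activations $\max\{z,0\}$ or $\min\{z,0\}$. Let $S\subset\mathbb R^W$ have diameter at most $n$, and let $0<\tau<n$. Put $r=\lceil\log_2(n/\tau)\rceil$ and $K=\lceil W\ln(n/\tau)\rceil$. Then $\|T-\widetilde T\|\le4\tau$ on $S$ for a map $\widetilde T$ that is either constant, or obtained from $T$ by making all but at most $rW+2K$ neurons linear.*

*Proof.* We may assume that $T$ has more than $r$ layers. Write $T=T''\circ T'$, where $T'$ consists of the first $r$ layers. We leave $T'$ unchanged.

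**Part One: $T'(S)$ is close to an increasing curve.** Let $d$ be the difference of two inputs to a positive layer with matrix $A$. Any two entries of $Ad$ differ by at most $\|d\|/2$. If $Ad$ has entries of both signs, then $\|Ad\|_\infty\le\|d\|/2$. Otherwise the two outputs are coordinatewise ordered, and they stay ordered in later layers.

Consequently, any two points of $T'(S)$ are ordered or within distance $2^{-r}n\le\tau$. Take a maximal subset with pairwise distances greater than $\tau$. It is a finite chain and a $\tau$-net of $T'(S)$. Joining consecutive points gives a continuous nondecreasing curve $\Gamma:[0,1]\to\mathbb R^W$ of diameter at most $n$. By nonexpansiveness, it suffices to approximate $T''$ within $2\tau$ on $\Gamma$.

**Part Two: inactive neurons damp the output.** The following statements hold for $T''$ and for any network obtained from it by making neurons linear.

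- (a) Each preactivation $z_\nu(t)$ along $\Gamma$ is continuous and nondecreasing.
- (b) If $K$ neurons vanish on an interval of $t$, then the output varies by at most $\tau$ there.

Statement (a) follows from positivity. For (b), suppose $k_l$ of these neurons lie in layer $l$. By (3), that layer multiplies distances on the interval by at most $1-k_l/W$. The variation is thus at most $ne^{-K/W}\le\tau$.

**Part Three: choice of neurons.** For a max-neuron of $T''$, let $t_\nu=\sup\{t:z_\nu(t)<0\}$, with $\sup\emptyset=0$. For a min-neuron, let $t_\nu=\inf\{t:z_\nu(t)>0\}$, with $\inf\emptyset=1$.

Keep the $K$ max-neurons with the largest $t_\nu$ and the $K$ min-neurons with the smallest. If a type has fewer than $K$ neurons, keep them all. Let $\alpha$ be the largest $t_\nu$ among the other max-neurons, or $0$ if there are none. Let $\beta$ be the smallest $t_\nu$ among the other min-neurons, or $1$ if there are none.

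If $\alpha>0$, then $K$ kept max-neurons have $z_\nu(\alpha)\le0$. By (a) and (b), $T''\circ\Gamma$ varies by at most $\tau$ on $[0,\alpha]$. This is also trivially true if $\alpha=0$. The same holds on $[\beta,1]$. If $\alpha\ge\beta$, the constant $T''(\Gamma(\alpha))$ therefore suffices.

If $\alpha<\beta$, make every neuron that was not kept linear. These neurons already act as the identity on $[\alpha,\beta]$, so no preactivation changes there. In particular, the values $z_\nu(\alpha)$ and $z_\nu(\beta)$ are unchanged. By (a) and (b), the new network also varies by at most $\tau$ on each of $[0,\alpha]$ and $[\beta,1]$. The two networks agree at $\alpha$ and $\beta$, so they differ by at most $2\tau$ on $\Gamma$. ∎

### A.2 Proof of the theorem

If $|f-f(0)|\le\gamma$ everywhere, take $g=0$. Assume otherwise.

**Part One: pruning.** By Lemma A.1, there is $B=O(W^2\Lambda)$ such that the hidden layers after the first consist of at most $B$ single layers and at most $B$ positive runs. Apply Lemma A.2 to each run, with $\tau=\gamma/(16B)$ and with $S$ its set of inputs in the original network.

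Replace the runs from last to first. Each replacement changes the output by at most $4\tau$, so the resulting function $\tilde f$ is within $\gamma/4$ of $f$. No run was replaced by a constant, since that would give $|f-f(0)|\le\gamma/2$. As $\ln(n/\tau)=O(\Lambda)$, only $O(W^3\Lambda^2)$ nonlinear neurons remain. Now undo the flips.

**Part Two: the circuit.** Cut layers $2,\dots,D$ greedily into segments with at most $2W$ nonlinear neurons each, so that all but the last have at least $W$. There are $O(W^2\Lambda^2)$ segments.

Take as gates the first layer, the nonlinear neurons, and the last layer of each segment, ordered by layer. Eliminate the other neurons by substitution. This keeps every row $\ell_1$ norm at most one.

A segment has at most $3W$ gates. They depend only on each other and on the $W$ gates just before the segment. By (F3), we obtain a banded circuit with $G=O(W^3\Lambda^2)$ gates that computes $\tilde f-\tilde f(0)$. It is within $\gamma/2$ of $f-f(0)$.

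**Part Three: rounding.** Round all $a_{ij}$ and $\beta_i$ toward zero to multiples of a power of two $\eta$. The result is again a banded circuit, so its gate values lie in $[-n,n]$. Since $\psi_\beta(z)$ is $1$-Lipschitz in each variable, each gate increases the largest error so far by at most $(1+n(n+4W))\eta$.

The total error is at most $\gamma/2$ for some $\eta$ with $\ln(1/\eta)=O(\Lambda)$. There are at most $(n+1)W+(4W+1)G$ coefficients, which gives the size of the cover. ∎

## Appendix B. Proofs of Corollary 4.5 and Theorem 4.1

*Proof of Corollary 4.5.* We may shift $f$ so that $f(0)$ is clipped to $[-n-1,n+1]$. By (F1), this changes neither $\{yf\ge\gamma\}$ nor $\{yf\ge\gamma/2\}$. Theorem 4.4 and a grid for $f(0)$ give a uniform $\gamma/4$-cover $\mathcal G$ of these functions, with $\ln|\mathcal G|=O(nW\Lambda+W^4\Lambda^3)$.

Put $\epsilon=\ln(|\mathcal G|/\delta)/N$. A fixed $g$ with $\mathbb P(yg<3\gamma/4)>\epsilon$ has margin $3\gamma/4$ with probability at most $e^{-\epsilon N}$. So, with probability at least $1-\delta$, no such $g\in\mathcal G$ has that margin.

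If $f$ has margin $\gamma$, its approximant $g$ has margin $3\gamma/4$. Hence $\mathbb P(yf<\gamma/2)\le\mathbb P(yg<3\gamma/4)\le\epsilon$. ∎

*Proof of Theorem 4.1.* By (F4) and (F2), some $f\in\mathbf N_{W,D}(n)$ has margin

$$\gamma=c\,(\lfloor W/W_0\rfloor/W)^{D_0-1}\ge2e^{-\lambda}.$$

Moreover, $\gamma W^{D-1}\ge cW^{D-D_0}\ge2\ln(2qN)$. By Proposition 3.2, $\bar F$ has margin $e^{-\lambda}$. Apply Corollary 4.5 with this margin. Its event does not depend on $D$ or $q$. ∎

## Appendix C. Proofs of Proposition 5.3 and Theorem 5.1

### C.1 Preparatory results

Let $W,P,\ell,U$ be as in Proposition 5.3. Put $J=\lfloor W/8\rfloor$, $r=P\ell$ and $M=U^{r+1}$.

A *module* is a network $\mathbb R\to\mathbb R$ with arbitrary weights and $W$ neurons, ReLU or linear, in each hidden layer. Its *cost* is

$$\ln|A_1|_{\max}+\sum_{l\ge2}\ln(W|A_l|_{\max}).$$

If $\Phi$ has cost at most $K$, then $e^{-K}\Phi\in\mathbf N_W(1)$ by homogeneity and (F2). Costs add under composition, because the matrix at the junction is a column times a row. Conjugation by an increasing affine map only changes biases, so it preserves cost. A *gadget* is a module with $\Phi(t)=t$ for all $t\ge1$.

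**Lemma C.1.** *A network of constant width with weights $O(1)$ can read the binary digits of an integer $0\le Z<2^k$ from the top, using $O(1)$ layers per digit and biases $O(2^k)$.*

*Proof.* The top bit is $\chi(Z-2^{k-1}+1)$. Replace $Z$ by $Z-\sigma(2Z-2^k+1)$, which deletes this bit and complements the others if it was $1$. Repeat with $k-1$. Each true digit equals $|b-b'|$, where $b$ is the bit just read and $b'$ is the previous true digit, initially $0$. ∎

Any block of digits can be reassembled by the updates $a\leftarrow2a+\text{digit}$.

**Lemma C.2.** *Let a module have $L$ hidden layers and biases bounded by $R\ge1$. Suppose its first matrix is the all-one column, its output is the mean of the last layer, and*

$$\Delta_l:=\sum_{i,j}|W(A_l)_{ij}-1|\le W/8\qquad(2\le l\le L).$$

*Let $\mu t+\mu_0$ be the function obtained by making all neurons linear. Then $\mu>0$, $|\ln\mu|\le4\sum_l\Delta_l/W^2$, and $|\mu_0|\le2^LR$. The module equals $\mu t+\mu_0$ for $t\ge4^LR$.*

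*Proof.* Let $d_l$ be the vector of slopes in layer $l$ of the linear network. Suppose its entries lie in $(0,2\langle d_l\rangle]$, as they do for $l=1$. Then

$$\sum_i|d_{l+1,i}-\langle d_l\rangle|\le\frac{2\Delta_{l+1}}W\langle d_l\rangle\le\frac14\langle d_l\rangle.$$

This proves the same property for $l+1$, and gives $|\langle d_{l+1}\rangle/\langle d_l\rangle-1|\le2\Delta_{l+1}/W^2$. The bound on $\mu$ follows, and all slopes are at least $2^{-L}$.

Row $\ell_1$ norms are at most $9/8$, so all intercepts are bounded by $2^LR$. Hence all preactivations are nonnegative for $t\ge4^LR$. ∎

**Lemma C.3** (A lookup table). *There are $\rho\ge2^{-O(P\ell^2)}$ and points $t_{pj\phi}\in[0,1]$, for $p\in[PJ]$, $j\in[J]$ and $\phi\in[U-1]$, with the following property. For any reals $z_{pj}$, some gadget $\Phi$ of depth $O(P+\ell)$ and cost $O(\ell/W^2)$ satisfies*

$$\Phi(t_{pj\phi})\in[0,1],\qquad\Phi(t_{pj\phi})/\rho\equiv z_{pj}+\phi\pmod M.$$

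*Proof.* We first build a module $\Phi^0$ acting on the *codes* $t=p+Uj+U^2\phi$. Values in the first three parts refer to these inputs.

**Part One: decoding.** By Lemma C.1, a network of constant width $k$ and depth $O(\ell)$ recovers $p,j,\phi$. Rescale it so that its weights are at most $1/W$ in absolute value. We may arrange that its last layer is linear and consists of

$$\pm\omega p/2,\qquad\pm\omega j/2,\qquad\pm\omega\phi/2$$

and zeros, where $2^{-O(\ell^2)}\le\omega\le1$. All its values and biases are bounded by some $R=2^{O(\ell)}$.

Give each layer $k$ working neurons and $W-k$ bypass neurons. In the first layer these compute $t$ and $\sigma(t-R)$, respectively, where we take $R\ge U^3$. In later layers, each bypass neuron computes $\sigma(\langle h\rangle-R)$ from the preceding layer $h$. The working neurons run the decoder and also put weight $1/W$ on every bypass neuron.

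The bypass neurons vanish on codes, so the decoder is undisturbed and its last layer has mean zero. These layers have $W|A_l|_{\max}=1$ and $\Delta_l\le2k^2\le W/8$.

**Part Two: addressing.** Put $\eta=1/(PW^3)$. A layer *stores* $v$ if $v$ is the difference of a designated pair of its neurons. Different stored values use disjoint pairs. All remaining preactivations have the form

$$g+\sum_v\alpha_vv+b,\qquad|\alpha_v|\le\eta,$$

where $g$ is the mean of the preceding layer and $v$ runs over its stored values. Such layers have $W|A_l|_{\max}\le1+W\eta$ and $\Delta_l\le1/P$. A pair of linear neurons $g\pm\eta v/2$ stores $\eta v$ and has mean $g$.

At present $g=0$, and $\omega p,\omega j,\omega\phi$ are stored. Put $\omega_1=\eta\omega/W$ and $\omega_2=\omega_1/(4J)$. The next layer contains:

- one linear neuron with value $\eta\omega p$;
- one pair storing $\eta\omega\phi$;
- $J$ ReLU neurons with values $\omega_2\sigma(j-i+1)$, for $i\in[J]$.

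The other neurons are linear and equal $g=0$. Pair $J$ of them with the ReLU neurons, so that these values are stored as well. The new mean is $\omega_1(p+\xi_j)$, where $\xi_j\in[0,1/4]$ depends only on $j$.

**Part Three: the table.** Add $P$ layers, each passing on the $J+1$ stored values with a factor $\eta$. For each $m$ with $(l-1)J<m\le lJ$, the $l$-th of these layers also has a ReLU neuron $\sigma(g-\theta_m)$ and a linear neuron $g+\theta_m$. Its remaining neurons are linear and equal $g$. The mean changes by

$$g\longmapsto g+\frac1W\sum_{(l-1)J<m\le lJ}\sigma(\theta_m-g).\tag{4}$$

The threshold $\theta_m$ is $\omega_1(m+1/2)$ plus an allowed combination of the stored multiples of $\sigma(j-i+1)$. The matrix $(\sigma(j-i+1))_{j,i}$ is inverted by taking second differences, so its inverse has row $\ell_1$ norms at most $4$. Therefore the numbers $\theta_m(j)$ can be chosen independently in

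$$\omega_1(m+1/2)+[0,\omega_3],\qquad\omega_3=\omega_2\eta^P/4\le\omega_1/4.$$

Let $G_{pj}$ be the final mean. Thresholds with $m<p$ are below the initial mean, so they do not affect it. The threshold $\theta_p(j)$ is above it and contributes $(\theta_p(j)-g)/W$ in its layer. Every later map (4) has slope at least $1/2$.

Thus $G_{pj}$ depends only on the $\theta_m(j)$ with $m\ge p$. As $\theta_p(j)$ varies, $G_{pj}$ covers an interval of length at least

$$\zeta=\min\{2^{-P}\omega_3/W,\ \omega\eta^{P+2}\}.$$

Put $\rho_0=\zeta/M$. Choosing thresholds in decreasing order of $p$, we can give every $G_{pj}/\rho_0$ any prescribed residue modulo $M$. Finish with a layer of linear neurons $g+\rho_0\phi$, which is allowed since $\rho_0\le\omega\eta^{P+2}$. Its mean is the output $\Phi^0=G_{pj}+\rho_0\phi$.

**Part Four: normalization.** Lemma C.2 applies with $\sum_l\Delta_l=O(\ell)$. It gives $\Phi^0(t)=\mu t+\mu_0$ for large $t$, with $|\ln\mu|=O(\ell/W^2)$.

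The numbers $\mu$ and $\mu_0$ do not depend on the choice of thresholds. Indeed, in the linear network the neurons $g-\theta_m$ and $g+\theta_m$ enter the next layer only through their sum.

Hence there is $R'=2^{O(P+\ell)}$, independent of the thresholds, such that $(\Phi^0-\mu_0)/\mu$ is the identity on $[R',\infty)$, and all codes and their images lie in $[-R',R']$. Conjugate by the increasing affine map from $[-R',R']$ onto $[0,1]$. This gives a gadget $\Phi$ and the points $t_{pj\phi}$.

The cost is at most $(P+2)W\eta+|\ln\mu|=O(\ell/W^2)$. With $\rho=\rho_0/(2\mu R')\ge2^{-O(P\ell^2)}$, the value $\Phi(t_{pj\phi})/\rho$ equals $G_{pj}/\rho_0+\phi$ plus a fixed constant. We absorb this constant into the prescribed residues. ∎

**Lemma C.4** (Tables in series). *Put $\varepsilon=1/(W^2-2)$ and $\kappa=\varepsilon/4$. For each $d\ge0$, there are affine maps $\iota_a:[0,1]\to[0,1]$ and reals $o_a$, for $a\in\{0,1\}^d$, with the following property. For any gadgets $\Phi_a$, there is a gadget $\Psi$ such that*

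$$\Psi(\iota_a(t))=o_a+(-\varepsilon\kappa)^d\Phi_a(t)\in[0,1]\qquad\text{whenever }t,\Phi_a(t)\in[0,1].$$

*Its cost exceeds the total cost of the $\Phi_a$ by $O(2^d/W^2)$, and its depth exceeds their total depth by $O(2^d)$.*

*Proof.* Consider the two layers

$$h=(t,\sigma(t),\dots,\sigma(t)),\qquad h'=\big(\langle h\rangle-2h_1/W,\ \sigma(\langle h\rangle),\dots,\sigma(\langle h\rangle)\big).$$

The output $\langle h'\rangle/(1-2/W^2)$ equals $t$ for $t\ge0$ and $-\varepsilon t$ for $t\le0$. This module has cost $O(1/W^2)$. Call its conjugate by translation to $\theta$ the *fold at* $\theta$.

We argue by induction on $d$, the case $d=0$ being trivial. Take the gadgets for the two halves of the index set. Conjugate them to maps $\Psi_0$ and $\Psi_1$ acting on $I_0=[0,\kappa]$ and $I_1=[\frac12,\frac12+\kappa]$. Apply, in order, $\Psi_0$, the fold at $\frac12$, $\Psi_1$, and the fold at $\frac12+\kappa$.

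A relevant point of $I_0$ stays in $I_0$ under $\Psi_0$. The first fold sends it into $[\frac12+\kappa,1]$, since $\varepsilon(\frac12-\kappa)\ge\kappa$. The last two maps fix it.

A relevant point of $I_1$ is fixed by the first two maps and stays in $I_1$ under $\Psi_1$. The last fold sends it into $[\frac12+\kappa,1]$.

In both cases the scale gains a factor $-\varepsilon\kappa$, and the offset does not depend on the gadgets. All four maps fix $[1,\infty)$. Fewer than $2^{d+1}$ folds are used in total. ∎

### C.2 Proof of Proposition 5.3

Choose $d$ with $W^2P/2<2^d\le W^2P$. Put $E=\{0,1\}^d\times[PJ]\times[J]$, and let $t((a,p,j),\phi)=\iota_a(t_{pj\phi})$. List each $S_e$ as $\phi_1,\dots,\phi_r$, padding with zeros.

Combine $2^d$ tables from Lemma C.3 by Lemma C.4. The resulting gadget $\Psi$ has cost $O(P\ell)$ and depth $O(W^2P(P+\ell))$.

Put $\rho_*=(-\varepsilon\kappa)^d\rho$. Since $d=O(\ell)$, we have $|\rho_*|\ge2^{-O(P\ell^2)}$. For $e=(a,p,j)$, choose the table entry $\sum_i\phi_iU^i-o_a/\rho_*$. Then

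$$Z:=\Psi(t(e,\phi))/\rho_*\equiv\phi+\sum_{i=1}^r\phi_iU^i\pmod M.$$

After adding a fixed multiple of $M$, the number $Z$ is a nonnegative integer with $O(P\ell^2)$ bits.

Use Lemma C.1 twice, keeping a copy of $Z$. The first pass extracts $\phi$. The second assembles each $\phi_i$ and maintains the minimum of $|\phi_i-\phi|$. Output this minimum minus $1/2$. The result is $-1/2$ if $\phi\in S_e$, and at least $1/2$ otherwise.

This decoder has constant width, weights $O(1)$ and depth $O(P\ell^2)$. Copying its neurons as in (F4) makes it a module of cost $O(P\ell^2)$, including the division by $\rho_*$. The whole composition therefore has cost $O(P\ell^2)$, and normalizing it gives $f$. ∎

### C.3 Proof of Theorem 5.1

Put $\ell=\lceil\log_2N\rceil$, $P=\lfloor\lambda/(C_1\ell^2)\rfloor$ and $\gamma=e^{-\lambda/8}$. Choose the constant $C_1$ so that $\gamma_1\ge\gamma$ in Proposition 5.3. For $C$ large enough, the hypotheses give $P\ge1$ and $WP\le2^\ell$.

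**Part One: the distribution.** Let $\gamma_0=cW_0^{1-D_0}$. Since $W_0,D_0\ge2$, we have $\gamma_0\le e^{-\lambda/4}$. This is less than $\gamma/8$ for large $C$. Put

$$\pi=\frac{|E|r}{6N}=\Theta\Big(\frac{W^4\lambda^3}{N\ln^5N}\Big),$$

which is at most $1/2$.

Draw $(e,\phi)$ uniformly. Independently, let $y=-1$ with probability $\pi$ and $y=1$ otherwise. Set

$$x=\big(t(e,\phi),\ (1+y)\gamma_0\big).$$

The function $x_2-\gamma_0$ lies in $\mathbf N_{W_0,D_0}(2)$ by (F2). Hence $\mathcal D$ is expressed by $\mathbf H_{W_0,D_0}(2)$ with confidence $c$.

**Part Two: the sample can be memorized.** The number of negative samples with a given $e$ is binomial with mean $r/6$. It exceeds $r$ with probability at most $2^{-r}\le1/N$. Two samples share the same $\phi$ with probability at most $N^2/(U-1)$.

Since $|E|/N$ is small and $\pi N$ is large, the following all hold with probability at least $0.95$:

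- each $e$ has at most $r$ negative samples;
- all sampled values $\phi$ are distinct;
- both labels occur, so minimizers exist.

Let $S_e$ consist of the values $\phi$ of the negative samples with index $e$. Proposition 5.3 gives a function of $x_1$ with margin $\gamma$. For $D\ge CW^2\lambda^2$, it lies in $\mathbf N_{W,D}(2)$, and $\gamma W^{D-1}\ge2\ln(2N)$. By Proposition 3.2, $\bar F$ has margin $\gamma/2$ for every minimizer $F$.

**Part Three: a large margin forces errors.** Apply Corollary 4.5 with margin $\gamma/2$ and $\delta=0.05$. Since $\ln W\le\lambda$, every minimizer satisfies

$$\mathbb P(y\bar F(x)<\gamma/4)=O(W^4\lambda^3/N)\le1/4.$$

The coordinate $x_1$ is independent of $y$, and $\mathbb P(y=1)\ge1/2$. Therefore $\bar F(x_1,2\gamma_0)\ge\gamma/4$ with probability at least $1/2$ over $x_1$. For these $x_1$, (F1) gives

$$\bar F(x_1,0)\ge\gamma/4-2\gamma_0>0.$$

So $F$ misclassifies at least half of the negative class, and its error is at least $\pi/2$. ∎

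## Appendix D. Proof of Theorem 6.1

**Part One: evaluation with three stacks.** Rewrite a circuit of size $s$ with $O(s)$ NAND, copy and discard gates, so that every wire is used once. Order the gates topologically, and place the input bits on stack 1.

We process an interval $I$ of gates recursively. The procedure assumes that the wires entering $I$ are on top of stack 1, and replaces them by the wires leaving $I$. Split $I$ into halves $I_1,I_2$. Using stacks 2 and 3, bring the wires entering $I_1$ to the top in $O(|I|)$ moves, and process $I_1$. Then do the same for $I_2$.

The total is $O(s\log s)$ operations, and their sequence does not depend on the input.

**Part Two: a network of width five.** Encode a stack $b_1,b_2,\dots$, listed from the top, by $S=\sum_ib_i4^{-i}$. Then

$$b_1=\chi(8S-1),\qquad b_1b_2=\chi(24S-13/2).$$

Popping is $S\mapsto4S-b_1$, and pushing $b$ is $S\mapsto(S+b)/4$. For NAND, push $1-b_1b_2$ on stack 2, pop stack 1 twice, and move the result back.

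Each operation takes $O(1)$ layers with weights $O(1)$. Three neurons carry the stacks and two compute $\chi$. The initial stack is $\sum_ix_i4^{-i}$, and the output is the label $\pm1$. In case 1, (F4) now gives margin $e^{-O(s\ln s)}$ at depth $O(s\ln s)$.

**Part Three: real inputs.** In case 2, the normalized target satisfies $y\bar G(x)\ge2e^{-\lambda}$. Put $k=\lceil\log_2(ne^\lambda)\rceil$. For $\xi\in[0,1)$, let $u_j=2^kx_j+\xi$ and $\hat x_j=2^{-k}\lfloor u_j\rfloor\in[0,1]$. By (F1), $y\bar G(\hat x)\ge e^{-\lambda}$.

Center $\bar G$ by (F3), clip its constant term to $[-n-1,n+1]$, and evaluate it in $O(k)$-bit fixed-point arithmetic. Errors add as in Appendix A.2. This gives a Boolean circuit of size $O(s)$ that computes $y$ from the bits of $\hat x$.

Put $\tau=1/(2nN)$. Choose $\xi$ so that all $nN$ sampled numbers $u_j$ have fractional part at most $1-\tau$. This is possible because the excluded $\xi$ have measure at most $1/2$. For each $j$ and for $i=k,\dots,0$, compute

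$$b=\chi\big((u_j-2^i)/\tau+1\big),\qquad u_j\leftarrow u_j-2^ib,$$

and push $b$ on stack 1. On the sample, this produces the bits of $\hat x$ exactly. It uses width $n+3$, $O(nk)$ layers and weights $O(2^k/\tau)$.

Follow it by the network of Part Two. Since $nk^2=O(s)$, (F4) gives margin $e^{-O(s\ln(sN))}$ at depth $O(s\ln s)$.

**Part Four: conclusion.** In both cases, the sample can be fitted with a margin $\gamma=e^{-O(s\ln(sN))}$ whose value does not depend on the sample. For $D\ge Cs\ln(sqN)$, (F2) and Proposition 3.2 show that $\bar F$ has margin $\gamma/2$. Corollary 4.5, with $\Lambda=O(s\ln(sWN))$ and $n\le s$, gives the stated bound. ∎
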